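# Feedback Capacity and Coding for the BIBO Channel with a $(0,k)$-RLL Input Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary-input binary-output (BIBO) channel with noiseless feedback is studied under the $(0,k)$ run-length-limited (RLL) constraint, which allows at most $k$ consecutive zeros at the input. Its feedback capacity is found for every $k\ge1$ and all transition probabilities, in terms of the root of one scalar equation. Up to relabeling, the case $k=1$ is the theorem of Sabag, Permuter and Kashyap on the no-repeated-ones constraint. The converse uses only a bound on the probability of receiving $k+1$ consecutive zeros. It is met by a Horstein-type scheme in which a deterministic rotation of the message point enforces the constraint. The same argument gives a finite-dimensional capacity formula for a class of channels on larger alphabets, which includes the usual symmetric channels with errors and erasures. Finally, for every $k$, feedback is shown to strictly increase the constrained capacity of any BIBO channel that has positive capacity and whose input $1$ can produce both outputs.

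## I. Introduction

Take a binary symmetric channel (BSC) with crossover probability $\alpha<1/2$ and noiseless feedback, and forbid input runs of more than $k$ zeros. When $\alpha=0$, the capacity is the logarithm of the positive root of $\lambda^{k+1}=1+\lambda+\dots+\lambda^k$. We show that a similar equation governs the noisy channel. For every $k$, the feedback capacity is $\log\lambda-H_2(\alpha)$, where

$$\lambda^{k+1}=2^{H_2(\tau)}\,(1+\lambda+\dots+\lambda^k)^{1-\tau},\qquad \tau=\min\{\alpha(1-\alpha)^k,\;2^{-(k+1)}\}.\tag{1}$$

Our main theorem gives such a formula for every BIBO channel.

The feedback capacity of an input-constrained memoryless channel is the value of a dynamic program (DP) [1]. Sabag, Permuter and Kashyap solved this program for the $(1,\infty)$-RLL constraint, first on the binary erasure channel (BEC) [2] and then on all BIBO channels [3]. Exchanging zeros and ones turns their constraint into the $(0,1)$ constraint. For the BEC, Peled, Sabag and Permuter [4] later settled all $(0,k)$ constraints, and Rameshwar and Kashyap [5] settled all $(d,\infty)$ constraints. Computable bounds for general channels come from $Q$-graphs [6], [7]. We know of no earlier formula for the $(0,k)$-constrained BSC with $k\ge2$. There the DP state ranges over a $k$-dimensional simplex and, unlike on the BEC, no output reveals the input.

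We avoid the DP. Every window of $k+1$ inputs contains a one, so the conditional probability of receiving $k+1$ zeros is at most an explicit constant, which is $\alpha(1-\alpha)^k$ for the BSC. The converse keeps only this consequence of the constraint. It conditions on the length of the current run of output zeros modulo $k+1$. Conditioning on such a finite summary of the outputs is the $Q$-graph method of [6], and a cyclic counter of erasures plays a similar role in [5].

To attain the bound we use posterior matching, which is due to Horstein [8] and to Shayevitz and Feder [9]. The constrained scheme of [3] attaches a history bit to each message interval and, following Li and El Gamal [10], applies random cyclic shifts. Our shift is deterministic. It moves the points that have just sent a zero to the front of the unit interval, where ones are sent. After a nonzero output, all these points send a one, an idea used for erasures in [4]. Along a run of output zeros, the inequality found in the converse is just what is needed for every point to send a one in time.

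The solution also shows when feedback helps. For the $(1,\infty)$-constrained BSC, [3] proves a strict gain at small $\alpha$. Numerical evaluation of Thangaraj's bounds [11] exhibits the gain at other values of $\alpha$, and the bounds of Huleihel, Sabag, Permuter and Kostina [12] exhibit a loss from delayed feedback. We prove a strict gain for every $k$ and every BIBO channel of positive capacity whose input $1$ can produce both outputs. For these channels, whenever the constraint lowers the feedback capacity, one extra unit of feedback delay lowers it further.

Section II sets up the problem, and Section III states the results. Section IV describes the optimal input distribution. The coding scheme is given in Section V and analyzed in Section VI. Section VII proves the converse and completes the proofs of the capacity theorems, and Section VIII concludes. Two proofs are deferred to the appendices.

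## II. Notation and Problem Definition

Logarithms are to base $2$, $H_2$ is the binary entropy function, and $\bar a=1-a$. We write $Y_i^j=(Y_i,\dots,Y_j)$ and $Y^j=Y_1^j$. The word of $\ell$ zeros is $0^\ell$.

The channel $W(y|x)$ is memoryless. Its input alphabet is $\mathcal X=\{0,\dots,L-1\}$ with $L\ge2$, and its output alphabet $\mathcal Y$ is finite and contains a letter $0$. The mutual information under an input pmf $P$ is $I(P,W)$. **Throughout the paper** we assume that

$$W(0|0)=\bar\alpha,\qquad W(0|x)=\beta\ \text{ for all }x\ne0,\qquad \gamma\triangleq1-\alpha-\beta>0.\tag{2}$$

The BIBO channel is the case $\mathcal X=\mathcal Y=\{0,1\}$, with crossover probabilities $\alpha$ and $\beta$. For it, (2) loses nothing: the capacity is zero if $\alpha+\beta=1$, and exchanging the outputs handles $\alpha+\beta>1$.

We fix $k\ge1$ and put

$$\theta\triangleq\bar\alpha^k\beta\in[0,1).$$

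**Definition 1.** A *$(0,k)$ code* of length $n$, rate $R$ and feedback delay $\Delta\ge1$ has a message $M$ uniform on $\{1,\dots,\lceil2^{nR}\rceil\}$, inputs $X_t=f_t(M,Y^{t-\Delta})$, and a decoder that estimates $M$ from $Y^n$. Here $Y^{t-\Delta}$ is empty if $t\le\Delta$. For every message and every output sequence, the input sequence must not contain $0^{k+1}$.

Let $C_k^{(\Delta)}$ be the supremum of the rates at which such codes attain vanishing average error probability. The *feedback capacity* is $C_k^{\rm fb}=C_k^{(1)}$. Let $C_k^{\rm nf}$ be the constrained capacity without feedback, and let $C_\infty=\max_PI(P,W)$. Then $C_k^{(\Delta)}$ is nonincreasing in $\Delta$, and $C_k^{\rm nf}\le C_k^{(\Delta)}\le C_\infty$.

## III. Main Results

### A. Feedback capacity

**Theorem III.1 (BIBO capacity).** *For a BIBO channel with $\alpha+\beta<1$, let*

$$\nu=2^{(H_2(\alpha)-H_2(\beta))/\gamma},\qquad c=\frac{\bar\beta H_2(\alpha)-\alpha H_2(\beta)}{\gamma}.\tag{3}$$

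*For every $k\ge1$,*

$$C_k^{\rm fb}=\log\lambda-c,\tag{4}$$

*where $\lambda$ is the unique positive solution of*

$$\lambda^{k+1}=2^{H_2(\tau)}\big[\nu(1+\lambda+\dots+\lambda^k)\big]^{1-\tau},\qquad\tau=\min\{\theta,\,(1+\nu)^{-(k+1)}\}.\tag{5}$$

*Moreover, $C_k^{\rm fb}$ equals $C_\infty=\log(1+\nu)-c$ if and only if $\theta(1+\nu)^{k+1}\ge1$.*

The proof is completed in Section VII. Substituting into (3) gives three special cases.

**Corollary 1 (BSC).** *If $\alpha=\beta<1/2$, then $C_k^{\rm fb}=\log\lambda-H_2(\alpha)$ with $\lambda$ given by (1).*

**Corollary 2 (S-channel).** *If $\beta=0$ and $\alpha<1$, then $C_k^{\rm fb}=\log(\lambda/\nu)$, where $\nu=2^{H_2(\alpha)/\bar\alpha}$ and $\lambda^{k+1}=\nu(1+\lambda+\dots+\lambda^k)$.*

**Corollary 3 (Z-channel).** *Let $\alpha=0$, $\beta<1$ and $\nu=2^{-H_2(\beta)/\bar\beta}$. If $\beta(1+\nu)^{k+1}<1$, then $C_k^{\rm fb}=\log\lambda$, where $\lambda^{k+1}=(1+\lambda+\dots+\lambda^k)^{1-\beta}$. Otherwise $C_k^{\rm fb}=\log(1+\nu)$.*

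For the BSC with $\alpha=0.1$, the capacities are about $0.4444$ for $k=1$, $0.5225$ for $k=2$, and $C_\infty\approx0.5310$ for $k\ge3$. On the BSC, the $(0,2)$ constraint costs no rate exactly when $\alpha\ge(3-\sqrt5)/4$.

*Remark 1.* For $k=1$ one always has $\tau=\theta$, by (22) in Appendix A. The substitution $\lambda=(1-p)/(p-\theta)$ turns (5) into

$$2\log(1-p)-(1+\theta)\log(p-\theta)+\theta\log\theta=\bar\theta\log\nu.$$

Exchanging zeros and ones exchanges $\alpha$ and $\beta$. After this exchange, (4) and the last equation are the second capacity expression in [3, Theorem III.1].

### B. Larger alphabets

Theorem III.1 is an instance of a more general formula. By (2), an input pmf with $P(0)=1-\delta$ produces the output $0$ with probability $p=\bar\alpha-\gamma\delta$. Define

$$g(p)=\max\Big\{I(P,W):\ \sum_xP(x)W(0|x)=p\Big\},\qquad p\in[\beta,\bar\alpha].\tag{6}$$

The function $g$ is concave because $I(\cdot,W)$ is. It is continuous because $p$ fixes $P(0)$, and the remaining maximization is over a fixed compact set, the conditional pmfs on the nonzero letters.

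The maximum of $g$ is $C_\infty$. It is attained at a single point $p^*=\bar\alpha-\gamma\delta^*$, since the capacity-achieving output distribution is unique. As $g(\bar\alpha)=0<C_\infty$, we have $\delta^*>0$.

For a BIBO channel,

$$g(p)=H_2(p)+\bar p\log\nu-c.\tag{7}$$

Indeed, $H(Y|X)$ and $c-\bar p\log\nu$ are affine in $p$ and agree at $p=\bar\alpha$ and $p=\beta$. The right side of (7) is strictly concave on $[0,1]$ and vanishes at these two points. Hence $p^*=1/(1+\nu)$ and $\beta<p^*<\bar\alpha$.

For a vector $\mathbf p=(p_0,\dots,p_k)$, let $s_0=1$ and $s_j=p_0\cdots p_{j-1}$ for $1\le j\le k+1$. Define

$$F(\mathbf p)=\frac{\sum_{j=0}^ks_j\,g(p_j)}{\sum_{j=0}^ks_j},\qquad\mathcal P=\{\mathbf p\in[\beta,\bar\alpha]^{k+1}:p_0p_1\cdots p_k\le\theta\},\qquad\rho_k=\max_{\mathcal P}F.\tag{8}$$

The maximum exists because $\mathcal P$ is compact and contains $(\beta,\dots,\beta)$.

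**Definition 2.** The channel satisfies the *reset condition* if, for every $p\in[\beta,p^*]$, some pmf $P$ attaining (6) obeys

$$P(0)W(y|0)\le\delta^*\sum_xP(x)W(y|x)\qquad\text{for all }y\ne0.\tag{9}$$

That is, after a nonzero output the posterior probability of the input $0$ is at most $\delta^*$.

**Theorem III.2.** *For every channel satisfying (2) and every $k\ge1$, we have $C_k^{\rm fb}\le\rho_k$. Equality holds under the reset condition.*

**Lemma III.1.** *Among the channels satisfying (2), the reset condition holds for:*

1. *every binary-input channel with $(1-\delta^*)^2W(y|0)\le(\delta^*)^2W(y|1)$ for all $y\ne0$;*
2. *every BIBO channel;*
3. *the $L$-ary symmetric channel with erasures, which outputs the correct letter with probability $\bar\alpha$, each wrong letter with probability $\beta<\bar\alpha$, and an erasure with probability $\epsilon=\alpha-(L-1)\beta\ge0$.*

The lemma is proved in Appendix A.

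**Corollary 4 (Errors and erasures).** *For the channel in item 3, $C_k^{\rm fb}=\rho_k$ with*

$$g(p)=\bar\epsilon\,\big[H_2(p/\bar\epsilon)-H_2(\bar\alpha/\bar\epsilon)\big]+(\bar\alpha-p)\log(L-1).\tag{10}$$

*If $\epsilon=0$, then (4) and (5) hold with $\nu=L-1$ and $c=H_2(\alpha)+\alpha\log(L-1)$.*

For $L=2$ and $\beta=0$ this channel is the BEC. Then $\theta=0$, one may take $p_k=0$, and (8) becomes the formula of [4].

### C. Feedback increases capacity

**Theorem III.3.** *For a BIBO channel with $\alpha+\beta<1$ and $\beta>0$, and for every $k\ge1$,*

$$C_k^{\rm nf}\le C_k^{(k+1)}<C_k^{\rm fb}.$$

*If in addition $\theta(1+\nu)^{k+1}\le1$, then $C_k^{(2)}<C_k^{\rm fb}$.*

The proof is in Appendix B. In particular, the strict gain that [3] proves for the BSC near $\alpha=0$ holds for all $0<\alpha<1/2$.

## IV. The Optimal Input Distribution

The optimal input depends on the past outputs through a $Q$-graph with nodes $0,\dots,k$. Set $Q_0=0$ and

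$$Q_t=\begin{cases}Q_{t-1}+1\pmod{k+1},&Y_t=0,\\0,&Y_t\ne0.\end{cases}\tag{11}$$

Suppose that, given the past outputs, the output $0$ has probability $p_j$ at node $j$. Then $(Q_t)$ is a Markov chain that returns to $0$ within $k+1$ steps. Its unique stationary distribution is

$$\pi_j(\mathbf p)=\frac{s_j}{s_0+\dots+s_k}.\tag{12}$$

Thus $F(\mathbf p)=I(X;Y|Q)$ when the input at node $j$ attains $g(p_j)$.

The coding scheme needs every node to use nonzero inputs at least as often as the unconstrained optimum does. The next lemma derives this from the invariance of $\mathcal P$ under cyclic shifts.

**Lemma IV.1.** *Problem (8) has a maximizer with $p_j\le p^*$ for all $j$. The same is true if $[\beta,\bar\alpha]$ is replaced by $[0,1]$ and $g$ by a continuous extension that is still maximal at $p^*$.*

*Proof.* Let $\rho$ be the maximum in either problem. For a vector of any length, put

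$$N(r_0,\dots,r_\ell)=\sum_{i=0}^{\ell}r_0\cdots r_{i-1}\,\big(g(r_i)-\rho\big),\tag{13}$$

with $N=0$ for the empty vector. Every feasible $\mathbf p$ has $N(\mathbf p)\le0$, with equality exactly at the maximizers.

The set of maximizers is compact. Choose one with the least coordinate sum, and suppose that $p_j>p^*$. Let

$$A=N(p_0,\dots,p_j),\quad B=N(p_{j+1},\dots,p_k),\quad u=p_0\cdots p_j,\quad v=p_{j+1}\cdots p_k.$$

Optimality gives $A+uB=0$. The shifted vector $(p_{j+1},\dots,p_k,p_0,\dots,p_j)$ is feasible, so

$$0\ge B+vA=(1-uv)B.$$

Since $uv\le\theta<1$, it follows that $B\le0$.

Now replace $p_j$ by $p^*$. The vector remains feasible, and $N$ changes by

$$s_j\big[g(p^*)-g(p_j)+(p^*-p_j)B\big]\ge0.$$

This gives a maximizer with a smaller coordinate sum, a contradiction. ∎

When $g$ has the form (7), the problem can be solved explicitly.

**Theorem IV.1.** *Suppose that (7) holds on $[\beta,\bar\alpha]$ for some constants $\nu>0$ and $c$ with $1/(1+\nu)\in[\beta,\bar\alpha]$. Then (5) has a unique positive root $\lambda$, and $\rho_k=\log\lambda-c$. The maximizer in (8) is unique. With $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$ and $\Lambda_0=0$, it is $p_j=s_{j+1}/s_j$, where*

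$$s_j=\tau+\bar\tau\,\frac{\Lambda_{k+1-j}}{\Lambda_{k+1}},\qquad j=0,\dots,k+1.\tag{14}$$

*It satisfies $p_j\le p^*$ for all $j$ and $p_0\cdots p_k=\tau$. Finally, $\rho_k=C_\infty$ if and only if $\theta\ge(p^*)^{k+1}$, and in that case every $p_j$ equals $p^*$.*

*Proof.* The function $\ell\mapsto(k+1)\ell-\bar\tau\log\sum_{j=0}^k2^{j\ell}$ has derivative at least $1$ on $\mathbb R$. Hence (5) has exactly one positive root. The hypothesis gives $p^*=1/(1+\nu)$ and $C_\infty=\log(1+\nu)-c$.

If $\mathbf p\ne(p^*,\dots,p^*)$, its first coordinate different from $p^*$ has positive weight $s_j=(p^*)^j$, so $F(\mathbf p)<C_\infty$. This proves the last assertion.

*Case 1: $\theta\ge(p^*)^{k+1}$.* The constant vector is the unique maximizer. Here $\tau=(1+\nu)^{-(k+1)}$. The value $\lambda=1+\nu$ gives $\nu\Lambda_{k+1}=\bar\tau/\tau$, so it solves (5). Formula (14) then reads $s_j=(p^*)^j$, as required.

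*Case 2: $\theta<(p^*)^{k+1}$,* so that $\tau=\theta$. Extend $g$ to $[0,1]$ by (7), and relax (8) to allow $p_j\in[0,1]$. Let $\rho$ be the relaxed maximum, and for the moment define $\lambda=2^{\rho+c}$. Since $\rho\le C_\infty$, we have $\lambda\le1+\nu$.

Put $a_j=s_j-s_{j+1}$ for $0\le j\le k$, and $\sigma=s_{k+1}$. As $\mathbf p$ ranges over the relaxed feasible set, $(a_0,\dots,a_k,\sigma)$ ranges over all pmfs with $\sigma\le\theta$. The chain rule for entropy and direct summation give

$$\sum_{j=0}^ks_jH_2(p_j)=H(a_0,\dots,a_k,\sigma),\qquad\sum_{j=0}^ks_j\bar p_j=\bar\sigma,\qquad\sum_{j=0}^ks_j=k+1-\sum_{j=0}^k(k-j)a_j.$$

Insert $g(p)-\rho=H_2(p)+\bar p\log\nu-\log\lambda$ into (13) and apply the log-sum inequality:

$$\begin{aligned}N(\mathbf p)&=\sum_{j=0}^ka_j\log\frac{\nu\lambda^{k-j}}{a_j}+\sigma\log\frac1\sigma-(k+1)\log\lambda\\&\le H_2(\sigma)+\bar\sigma\log(\nu\Lambda_{k+1})-(k+1)\log\lambda\ \triangleq\ \psi(\sigma).\end{aligned}$$

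Equality holds if and only if $a_j=\bar\sigma\lambda^{k-j}/\Lambda_{k+1}$ for all $j$. The maximum of $N$ is $0$, so $\max_{0\le\sigma\le\theta}\psi(\sigma)=0$.

The function $\psi$ is strictly concave, and its maximum over $[0,1]$ is at $1/(1+\nu\Lambda_{k+1})$. Since $\lambda\le1+\nu$,

$$\frac1{1+\nu\Lambda_{k+1}}\ge(1+\nu)^{-(k+1)}>\theta.$$

Thus $\sigma=\theta$ is the only maximizer on $[0,\theta]$, and $\psi(\theta)=0$. This equation is (5). Summing the $a_j$ gives (14). As $s_0,\dots,s_k>0$, the relaxed maximizer is unique.

By Lemma IV.1, it satisfies $p_j\le p^*\le\bar\alpha$. Therefore

$$\bar\alpha^k\beta=p_0\cdots p_k\le\bar\alpha^kp_j,$$

and $p_j\ge\beta$ for every $j$. The relaxed maximizer thus lies in $\mathcal P$, and $\rho=\rho_k$. ∎

## V. The Coding Scheme

This section and the next assume the reset condition. Fix a maximizer $\mathbf p$ as in Lemma IV.1. For each node $j$, choose a pmf $P_j$ that attains $g(p_j)$ and obeys (9). Write

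$$V_j(y)=\sum_xP_j(x)W(y|x),\qquad\delta_j=1-P_j(0).$$

Then $V_j(0)=p_j=\bar\alpha-\gamma\delta_j$ and $\delta_j\ge\delta^*>0$.

### A. Encoder operation

We use two families of partitions of $[0,1)$. All intervals are closed on the left and open on the right, and they may be empty.

- The *prior intervals* $J_j(x)$ have lengths $P_j(x)$ and are placed in the order $1,2,\dots,L-1,0$. In particular, $J_j(0)=[\delta_j,1)$.
- For $V_j(y)>0$, the *posterior intervals* $J_{j,y}(x)$ have lengths $P_j(x)W(y|x)/V_j(y)$ and are placed in the order $0,1,\dots,L-1$.

A message is represented by a point $u_1\in[0,1)$. At time $t$, with current node $j=q_{t-1}$, the encoder does the following.

1. It sends the letter $x_t$ for which $u_t\in J_j(x_t)$.
2. On learning $y_t$, it maps $u_t$ to $u_{t+1}$ by the increasing affine bijection from $J_j(x_t)$ onto $J_{j,y_t}(x_t)$. If $W(y_t|x_t)=0$, which has probability zero, it sets $u_{t+1}=0$ instead.

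With the same order in both partitions, this would be ordinary posterior matching. The change of order is a rotation modulo $1$.

### B. The input constraint

**Lemma V.1.** *For every $u_1\in[0,1)$ and every output sequence, the encoder never sends $k+1$ consecutive zeros.*

*Proof.* Suppose that $x_t=\dots=x_{t+k}=0$, and let $t\le i<t+k$. Since $x_{i+1}=0$, we have $u_{i+1}\ge\delta^*>0$. So the exceptional rule was not used, and $u_{i+1}\in J_{q_{i-1},y_i}(0)$. If $y_i\ne0$, this interval lies in $[0,\delta^*)$ by (9), which is impossible. Hence

$$y_t=\dots=y_{t+k-1}=0,$$

and $q_{t-1},\dots,q_{t+k-1}$ run through all $k+1$ nodes.

For $t\le i\le t+k$, put $r_i=p_{q_{i-1}}$ and $z_i=\bar\alpha-\gamma u_i$. Since $u_i<1$, we have $z_i>\beta$. Since $x_i=0$, we have $u_i\ge\delta_{q_{i-1}}$, that is, $z_i\le r_i$. In particular $r_i>0$.

For $i<t+k$, the update is $u_{i+1}=\bar\alpha(u_i-\delta_{q_{i-1}})/r_i$. Using $r_i+\gamma\delta_{q_{i-1}}=\bar\alpha$, this becomes

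$$z_{i+1}=\frac{\bar\alpha}{r_i}\,z_i.$$

Consequently

$$\theta=\bar\alpha^k\beta<\bar\alpha^kz_t=r_t\cdots r_{t+k-1}\,z_{t+k}\le r_t\cdots r_{t+k}=p_0\cdots p_k.$$

This contradicts $\mathbf p\in\mathcal P$. ∎

Every assignment of points to messages therefore gives a $(0,k)$ code.

**Theorem V.1.** *Under the reset condition, for every $R<\rho_k$ there are message points and decoders for which the above encoder has rate $R$ and error probability tending to zero.*

## VI. Analysis of the Scheme: Proof of Theorem V.1

### A. Preliminaries

Run the encoder from a uniformly distributed point $U_1$.

**Lemma VI.1.** *Given $Y^{t-1}$, the point $U_t$ is uniform on $[0,1)$. Hence, given $Y^{t-1}$, the input $X_t$ has pmf $P_{Q_{t-1}}$ and the output $Y_t$ has pmf $V_{Q_{t-1}}$.*

*Proof.* We use induction on $t$. Condition on a value of $Y^{t-1}$, and let $j$ be its node. The output $Y_t$ depends on $U_t$ only through $X_t$. So, given also $X_t=x$ and $Y_t=y$, the point $U_t$ is uniform on $J_j(x)$, and $U_{t+1}$ is uniform on $J_{j,y}(x)$. The length of the latter interval is the conditional probability of $X_t=x$ given $Y^t$. Averaging over $x$ gives the claim. ∎

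For $y^n$ of positive probability, define the information density

$$\imath(u;y^n)=\log\frac{\Pr[Y^n=y^n\mid U_1=u]}{\Pr[Y^n=y^n]}.$$

By Lemma VI.1, $\imath(U_1;Y^n)=\sum_{t=1}^n\xi_t$, where

$$\xi_t=\log\frac{W(Y_t|X_t)}{V_{Q_{t-1}}(Y_t)}.$$

Almost surely, the $\xi_t$ lie in a fixed finite set of real numbers.

### B. Analysis

**Lemma VI.2.** *$\frac1n\,\imath(U_1;Y^n)\to\rho_k$ in probability.*

*Proof.* For $x$ in the support of $P_j$, let $d_j(x)=D(W(\cdot|x)\,\|\,V_j)$. Let $x,x'$ be nonzero letters in this support. Moving a small mass of either sign from $x'$ to $x$ preserves the constraint in (6). The derivative of the mutual information in this direction is $d_j(x)-d_j(x')$, so it vanishes by the optimality of $P_j$.

Thus $d_j(x)$ is a function of the two-valued quantity $W(0|x)$, and is therefore affine in it. The $P_j$-averages of $d_j(x)$ and $W(0|x)$ are $g(p_j)$ and $p_j$. Hence, for some constant $\kappa_j$,

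$$d_j(x)=g(p_j)+\kappa_j\big(W(0|x)-p_j\big)$$

on the support of $P_j$. Writing $j=Q_{t-1}$, we obtain

$$\xi_t-g(p_j)=\big[\xi_t-d_j(X_t)\big]+\kappa_j\big[W(0|X_t)-\mathbb 1\{Y_t=0\}\big]+\kappa_j\big[\mathbb 1\{Y_t=0\}-p_j\big].\tag{15}$$

The first two terms on the right are bounded martingale differences for the filtration generated by $(U_1,Y^t)$. By Lemma VI.1, the third is a bounded martingale difference for the filtration generated by $Y^t$. The time average of each therefore tends to zero in $L^2$.

Finally, $(Q_t)$ is a finite Markov chain with the unique stationary distribution (12). The ergodic theorem gives $\frac1n\sum_tg(p_{Q_{t-1}})\to F(\mathbf p)=\rho_k$ almost surely. ∎

*Proof of Theorem V.1.* We use Shannon's random-coding threshold argument [13]. Fix $\eta>0$ with $R+\eta<\rho_k$, and draw the message points independently and uniformly. The decoder outputs a message if its point $u$ is the only one with $\imath(u;Y^n)>n(R+\eta)$.

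The point $U'$ of a wrong message is independent of $Y^n$, and $\mathbb E\,2^{\imath(U';y^n)}=1$. By Markov's inequality and the union bound, the error probability averaged over the points is at most

$$\Pr\big[\imath(U_1;Y^n)\le n(R+\eta)\big]+2^{-n\eta}.$$

This tends to zero by Lemma VI.2. For each $n$, some fixed choice of points does at least as well, and it obeys the constraint by Lemma V.1. ∎

## VII. The Upper Bound

Only (2) is assumed in the converse. Consider any $(0,k)$ code of length $n$, and let $0\le t\le n-k-1$. Given $(M,Y^t)$, the inputs sent along the output path $0^{k+1}$ are determined, and at least one of them is nonzero. Since $\beta<\bar\alpha$,

$$\Pr\big[Y_{t+1}^{t+k+1}=0^{k+1}\,\big|\,M,Y^t\big]\le\bar\alpha^k\beta=\theta.\tag{16}$$

Define $Q_t$ by (11), and let $\hat p_t=\Pr[Y_t=0\mid Y^{t-1}]\in[\beta,\bar\alpha]$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put

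$$\pi_j^{(n)}=\Pr[Q_{T-1}=j],\qquad p_j^{(n)}=\mathbb E[\hat p_T\mid Q_{T-1}=j]=\Pr[Y_T=0\mid Q_{T-1}=j],$$

with $p_j^{(n)}=\beta$ if $\pi_j^{(n)}=0$. Then

$$\frac1nI(M;Y^n)\overset{(a)}=\frac1n\sum_{t=1}^nI(X_t;Y_t|Y^{t-1})\overset{(b)}\le\mathbb E\,g(\hat p_T)\overset{(c)}\le\sum_{j=0}^k\pi_j^{(n)}g\big(p_j^{(n)}\big),\tag{17}$$

where

- (a) holds because the channel is memoryless and $X_t$ is a function of $(M,Y^{t-1})$;
- (b) is (6), applied for each value of $Y^{t-1}$;
- (c) is Jensen's inequality given $Q_{T-1}$.

**Lemma VII.1.** *Every sequence of $(0,k)$ codes with $n\to\infty$ has a subsequence along which $\mathbf p^{(n)}\to\mathbf p$ for some $\mathbf p\in\mathcal P$, and $\pi_j^{(n)}\to\pi_j(\mathbf p)$ for all $j$.*

*Proof.* For $j<k$, the events $\{Q_t=j+1\}$ and $\{Q_{t-1}=j,\,Y_t=0\}$ coincide. Averaging over $t$ gives

$$\big|\pi_{j+1}^{(n)}-\pi_j^{(n)}p_j^{(n)}\big|\le\frac1n.\tag{18}$$

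An output $0$ at node $k$ completes a string of $k+1$ zeros that began at node $0$. Since $Q_t$ is a function of $Y^t$, (16) gives

$$\pi_k^{(n)}p_k^{(n)}=\frac1n\sum_{t=0}^{n-k-1}\Pr\big[Q_t=0,\ Y_{t+1}^{t+k+1}=0^{k+1}\big]\le\theta\,\pi_0^{(n)}.\tag{19}$$

Pass to a subsequence along which all $\pi_j^{(n)}$ and $p_j^{(n)}$ converge, to $\pi_j$ and $p_j$ say. By (18), $\pi_j=\pi_0s_j$. The $\pi_j$ sum to one, so they are given by (12), and $\pi_0>0$. By (19), $\pi_0s_{k+1}\le\theta\pi_0$. Hence $\mathbf p\in\mathcal P$. ∎

*Proof of Theorem III.2.* If $R$ is achievable, Fano's inequality gives $R\le\liminf\frac1nI(M;Y^n)$. Along the subsequence of Lemma VII.1, the right side of (17) tends to $F(\mathbf p)\le\rho_k$. Thus $C_k^{\rm fb}\le\rho_k$. Under the reset condition, Theorem V.1 gives the reverse inequality. ∎

*Proof of Theorem III.1.* By Lemma III.1 and Theorem III.2, $C_k^{\rm fb}=\rho_k$. By (7), Theorem IV.1 applies and gives all the assertions. ∎

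*Proof of Corollary 4.* Again $C_k^{\rm fb}=\rho_k$. The entropy $H(Y|X)$ does not depend on the input pmf. For a given $p$, the entropy $H(Y)$ is largest when the nonzero inputs are equiprobable, which yields (10). For $\epsilon=0$, (10) is (7) with the stated constants, and $1/L\in[\beta,\bar\alpha]$. So Theorem IV.1 applies. ∎

## VIII. Summary and Concluding Remarks

The feedback capacity of the BIBO channel was determined under every $(0,k)$-RLL constraint. For these channels, and for all channels that meet (2) and the reset condition, the whole cost of the constraint is captured by the output inequality (16). An optimal output process is described by a graph with $k+1$ nodes, and the encoder stores only one point and one node. The message points were obtained by random coding, and we make no claim of efficient decoding.

Without the reset condition, Theorem III.2 gives only an upper bound. The method also does not settle the BSC under a $(d,\infty)$ constraint with $d\ge2$. There a received one restricts several later inputs, whatever is received next, and we do not expect a bound on a single output word to suffice.

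## Appendix A. Proof of Lemma III.1

*Item 1.* For a binary input with $P(1)=\delta$, inequality (9) rearranges to

$$(1-\delta)(1-\delta^*)\,W(y|0)\le\delta\,\delta^*\,W(y|1).\tag{20}$$

The range $p\le p^*$ corresponds to $\delta\ge\delta^*$. The hypothesis is (20) at $\delta=\delta^*$, and increasing $\delta$ preserves it.

*Item 2.* Since $1-p^*=\alpha(1-\delta^*)+\bar\beta\delta^*$, expansion gives

$$(1-p^*)^2-\alpha\bar\beta=\gamma\big[\bar\beta(\delta^*)^2-\alpha(1-\delta^*)^2\big].\tag{21}$$

By item 1, it is enough to prove the first of the two inequalities

$$(1-p^*)^2>\alpha\bar\beta,\qquad(p^*)^2>\bar\alpha\beta.\tag{22}$$

The second follows from the first by exchanging $\alpha$ and $\beta$, which replaces $\nu$ by $1/\nu$.

The first is clear if $\alpha=0$. Otherwise let $G=\sqrt{\alpha\bar\beta}\in(0,1)$, and let $S$ be uniform on $[\alpha,\bar\beta]$. Since $H_2'(s)=\log(\bar s/s)$ and $H_2(\beta)=H_2(\bar\beta)$, definition (3) gives

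$$\log\nu=\mathbb E\log S-\mathbb E\log(1-S).$$

The logarithm lies above its chord on $[\alpha,\bar\beta]$, so $\mathbb E\log S\ge\log G$. Jensen's inequality and $\alpha\ne\bar\beta$ give

$$\mathbb E\log(1-S)\le\log\Big(1-\frac{\alpha+\bar\beta}2\Big)<\log(1-G).$$

Thus $\nu>G/(1-G)$, and $1-p^*=\nu/(1+\nu)>G$.

*Item 3.* The uniform input achieves $C_\infty$, so $\delta^*=1-1/L$. For $p\le p^*$ we have $P(0)\le1/L\le\delta^*$. For $y\ne0$, we have $W(y|0)=\min_xW(y|x)\le\sum_xP(x)W(y|x)$. Multiplying the two inequalities gives (9). ∎

## Appendix B. Proof of Theorem III.3

Let $\mathbf p$ be the maximizer of Theorem IV.1. Let $\mu$ be the law of the binary process that starts at node $0$, outputs $0$ with probability $p_j$ at node $j$, and moves according to (11). We first show that codes approaching $C_k^{\rm fb}$ must imitate $\mu$ locally.

**Lemma B.1.** *Let $\phi:\{0,1\}^{k+1}\to\mathbb R$. Suppose that every $(0,k)$ code with delay $\Delta$ satisfies*

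$$\mathbb E\big[\phi(Y_{t+1}^{t+k+1})\,\big|\,M,Y^t\big]\le0,\qquad0\le t\le n-k-1.\tag{23}$$

*If $\mathbb E_\mu\,\phi(Y^{k+1})>0$, then $C_k^{(\Delta)}<C_k^{\rm fb}$.*

*Proof.* Suppose that $C_k^{(\Delta)}=\rho_k$. By Fano's inequality, there are delay-$\Delta$ codes with $n\to\infty$ and $\liminf\frac1nI(M;Y^n)\ge\rho_k$.

By (7), $g''\le-4$, so $g(p)+2p^2$ is concave. Applying Jensen's inequality to this function improves (17) to

$$\frac1nI(M;Y^n)\le\sum_j\pi_j^{(n)}g\big(p_j^{(n)}\big)-2\,\mathbb E\big(\hat p_T-p^{(n)}_{Q_{T-1}}\big)^2.$$

Pass to the subsequence of Lemma VII.1. Its limit must maximize $F$, so by uniqueness it is $\mathbf p$. The subtracted term must also tend to zero. Therefore

$$\frac1n\sum_{t=1}^n\mathbb E\big|\hat p_t-p_{Q_{t-1}}\big|\to0.\tag{24}$$

For a word $w$ of length $\ell$, let $E_t(w)=\{Q_t=0,\ Y_{t+1}^{t+\ell}=w\}$. We claim that

$$\frac1n\sum_{t=0}^{n-\ell}\Pr[E_t(w)]\to\pi_0(\mathbf p)\,\mu(w).\tag{25}$$

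For $\ell=0$ this follows from Lemma VII.1. In general, $E_t(w)$ is determined by $Y^{t+\ell}$, and on this event $Q_{t+\ell}$ equals a node $j$ that depends only on $w$. Hence, for $t+\ell<n$,

$$\big|\Pr[E_t(w0)]-p_j\Pr[E_t(w)]\big|\le\mathbb E\big|\hat p_{t+\ell+1}-p_{Q_{t+\ell}}\big|.$$

By (24), the claim passes from $w$ to $w0$, and by subtraction to $w1$. This proves (25).

Now multiply (23) by $\mathbb 1\{Q_t=0\}$, take expectations, and average over $t$. By (25), the limit gives $\pi_0(\mathbf p)\,\mathbb E_\mu\phi\le0$. Since $\pi_0(\mathbf p)>0$, this is a contradiction. ∎

*Proof of Theorem III.3.* We exhibit a suitable $\phi$ in each of two cases.

*Case 1: $\theta\le(p^*)^{k+1}$.* Take $\Delta=2$ and

$$\phi(y^{k+1})=\bar\beta\big(\mathbb 1\{y^{k+1}=0^{k+1}\}-\theta\big)+\frac\theta{\bar\alpha}\big(\mathbb 1\{y_1=y_2=1\}-\alpha\bar\beta\big).$$

With delay $2$, the pair $(X_{t+1},X_{t+2})$ is determined by $(M,Y^t)$. Let $a$ and $b$ be the conditional probabilities, given $(M,Y^t)$, of the first and second events appearing in $\phi$.

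If the pair is not $(1,1)$, then $a\le\theta$ by (16), and $b\le\alpha\bar\beta$. If the pair is $(1,1)$, then

$$a\le\bar\alpha^{k-1}\beta^2=\theta-\frac{\gamma\theta}{\bar\alpha},\qquad b=\bar\beta^2=\alpha\bar\beta+\gamma\bar\beta.$$

In both situations $\bar\beta(a-\theta)+(\theta/\bar\alpha)(b-\alpha\bar\beta)\le0$, so (23) holds.

Under $\mu$, the first event has probability $p_0\cdots p_k=\theta$. The second has probability $(1-p_0)^2\ge(1-p^*)^2>\alpha\bar\beta$, by Theorem IV.1 and (22). Since $\beta>0$, we have $\theta>0$, and so $\mathbb E_\mu\phi>0$. Lemma B.1 gives $C_k^{(k+1)}\le C_k^{(2)}<C_k^{\rm fb}$.

*Case 2: $\theta>(p^*)^{k+1}$.* Take $\Delta=k+1$ and

$$\phi(y^{k+1})=\prod_{i=1}^{k+1}\big(\mathbb 1\{y_i=0\}-\beta\big).$$

Now $(M,Y^t)$ determines all of $X_{t+1},\dots,X_{t+k+1}$, so the factors are conditionally independent. One of these inputs is $1$, and its factor has conditional mean zero. Thus (23) holds with equality.

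Under $\mu$ the outputs are i.i.d. with $\Pr[Y=0]=p^*>\beta$. Hence $\mathbb E_\mu\phi=(p^*-\beta)^{k+1}>0$, and Lemma B.1 gives $C_k^{(k+1)}<C_k^{\rm fb}$. ∎

## References

[1] S. Yang, A. Kavčić and S. Tatikonda, "Feedback capacity of finite-state machine channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, 2005.

[2] O. Sabag, H. H. Permuter and N. Kashyap, "The feedback capacity of the binary erasure channel with a no-consecutive-ones input constraint," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016. arXiv:1503.03359.

[3] O. Sabag, H. H. Permuter and N. Kashyap, "Feedback capacity and coding for the BIBO channel with a no-repeated-ones input constraint," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018. arXiv:1701.06174.

[4] O. Peled, O. Sabag and H. H. Permuter, "Feedback capacity and coding for the $(0,k)$-RLL input-constrained BEC," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019. arXiv:1712.02690.

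[5] V. A. Rameshwar and N. Kashyap, "A feedback capacity-achieving coding scheme for the $(d,\infty)$-RLL input-constrained binary erasure channel," arXiv:2204.06780, 2022.

[6] O. Sabag, H. H. Permuter and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017. arXiv:1604.01878.

[7] O. Sabag, B. Huleihel and H. H. Permuter, "Graph-based encoders and their performance for finite-state channels with feedback," arXiv:1907.08063, 2019.

[8] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[9] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[10] C. T. Li and A. El Gamal, "An efficient feedback coding scheme with low error probability for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

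[11] A. Thangaraj, "Dual capacity upper bounds for noisy runlength constrained channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017. arXiv:1609.00189.

[12] B. Huleihel, O. Sabag, H. H. Permuter and V. Kostina, "Capacity of finite-state channels with delayed feedback," arXiv:2303.18008, 2023.

[13] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, no. 1, 1957.
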